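\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{mydef}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbf{E}}

\begin{document}
\title{A Short Proof of the Convergence Time Bound for Quantized Consensus on Static Connected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the quantized consensus algorithm of Kashyap, Ba\c{s}ar and Srikant on a static connected network of $N$ nodes. At each tick, a random node contacts a random neighbor, and if their integer values differ, one unit passes from the larger to the smaller. Shang, Cuff, Hui and Kulkarni bounded the expected number of ticks to consensus by $O(N^3\log N)$, with the range $\Delta$ of the initial values regarded as a constant. We give a short, self-contained proof of their theorem. It rests on one Lyapunov function, which contracts in expectation by a factor $1-1/(9N^3)$ at every tick, and it needs no hitting times, meeting times or couplings. The proof gives the bound $O(N^3(\Delta+\log N))$ for every $\Delta$. An example shows that the term $N^3\Delta$ is necessary in the worst case.
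\end{abstract}

\section{Introduction}
\label{sec:intro}
Quantized consensus is the problem of averaging over a network whose nodes can store and send only integers. It arises in load balancing with indivisible tasks and in estimation over links of finite capacity. Kashyap, Ba\c{s}ar and Srikant \cite{Kashyap} proposed pairwise update rules that preserve the sum of the values and, on a connected graph, almost surely bring all values within one unit of each other.

A polynomial bound on the expected convergence time for general graphs was given by Zhu and Mart\'inez \cite{Zhu}. Shang, Cuff, Hui and Kulkarni \cite{Shang} lowered it to $O(N^3\log N)$ clock ticks, with the dependence on the initial values suppressed. Their argument follows the values as random walkers. It bounds hitting times by effective resistances, and bounds the meeting time of an auxiliary process by the hidden vertex method of Coppersmith, Tetali and Winkler \cite{CTW}. It then couples the auxiliary process to the real one, and finally passes from one meeting to consensus.

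The same route to the meeting time is taken in \cite{Etesami} for uniformly chosen edges and in \cite{BEO} for Metropolis rates. The latter paper has a particularly clean last step. It divides the run into phases, each of which lowers the range of the values by at least one, and applies a union bound to the pairs of extreme values in each phase. For the related problem of binary consensus with a strict majority, there is a spectral analysis by Draief and Vojnovi\'c \cite{Draief}, developed further in \cite{Rybicki}.

In this paper, we replace the random walk analysis by a computation for a single tick. Each pair of nodes whose values differ by $d\ge2$ is charged $3^d$, multiplied by a weight between $2$ and $3$ that depends on the two nodes. The weights are chosen so that swapping values lowers the total charge on average. The charge grows so quickly with $d$ that moving two values toward each other is at least as good as swapping them.

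Several ingredients come from earlier work. Our weights are an affine function of the potential of \cite{CTW} that is used in \cite{Shang,Etesami,BEO}, although we obtain them directly from the Laplacian. The estimate for the sum of degrees along a shortest path is in \cite{Ikeda}, and its use for this problem is due to \cite{Shang}. Exponential potentials are a standard tool in load balancing \cite{Ghosh,Peres}. The step that we have not seen elsewhere is to multiply the weights by an exponential charge, so that one function controls the entire run. Every estimate we need is proved below.

This paper makes two contributions:
\begin{itemize}
\item An elementary proof of the main theorem of \cite{Shang}. It uses no auxiliary process and no division into phases, and its only probabilistic inequality is Markov's.
\item An explicit dependence on the initial range $\Delta$. We obtain $O(N^3(\Delta+\log N))$ on every static connected graph, whereas a phase-by-phase argument multiplies $\Delta$ by $\log N$. Hence the bound $O(N^3\log N)$ holds whenever $\Delta=O(\log N)$. On a double star it can fail as soon as $\Delta/\log N\to\infty$.
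\end{itemize}
Section \ref{sec:problem} states the model. Section \ref{sec:main} proves the bound, and then gives a version that depends on the graph, together with two examples. Section \ref{sec:concl} concludes.

\section{Problem Statement}
\label{sec:problem}
We use the model of \cite{Shang}. Let $\mathcal{G}=(\mathcal{V},\mathcal{E})$ be a connected simple undirected graph on $\mathcal{V}=\{1,\dots,N\}$, with $N\ge2$, and let $d_i$ be the degree of node $i$. The nodes carry independent Poisson clocks of rate $1$, and the time $t=0,1,2,\dots$ counts the ticks of all clocks together. A node whose clock ticks activates the edge to a uniformly chosen neighbor. Thus at each step, independently of the past, exactly one edge is activated, and it is $\{i,j\}\in\mathcal{E}$ with probability
\begin{equation}\label{eq:w}
w_{ij}=\frac1N\left(\frac1{d_i}+\frac1{d_j}\right).
\end{equation}
We put $w_{ij}=0$ if $\{i,j\}\notin\mathcal{E}$.

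\subsection{Quantized Consensus}
Node $i$ holds an integer $Q_i(t)$ at time $t$. Write $\mathbf{Q}(t)$ for the vector of values, and let
\[
\Delta=\max_i Q_i(0)-\min_i Q_i(0).
\]
Suppose that the ends of the activated edge hold the values $a\le b$. They update as follows, and all other values stay the same.
\begin{enumerate}
\item \emph{Non-trivial meeting:} if $b-a\ge2$, then $(a,b)$ becomes $(a+1,b-1)$.
\item \emph{Trivial meeting:} if $b-a\le1$, then $(a,b)$ becomes $(b,a)$.
\end{enumerate}

\begin{mydef}[Convergence Time]
Let $q=\lfloor\frac1N\sum_i Q_i(0)\rfloor$. The convergence time $T$ is the first time $t$ at which $Q_i(t)\in\{q,q+1\}$ for all $i$.
\end{mydef}

Both rules preserve the sum. Therefore $T$ is also the first time at which no two values differ by $2$ or more.

\emph{Remark:} Our upper bounds use only two features of a non-trivial meeting: the sum is preserved, and both new values are integers strictly between $a$ and $b$. They therefore also hold if the two nodes move to $\lfloor\frac{a+b}2\rfloor$ and $\lceil\frac{a+b}2\rceil$ in such a meeting.

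\section{Convergence Time Analysis}
\label{sec:main}
We prove Theorem 1 of \cite{Shang} in the following explicit form.

\begin{thm}\label{thm:main}
On every connected network of $N\ge2$ nodes, and for all integer initial values with range $\Delta$,
\[
\E[T]\le 9N^3\,(2\ln N+\Delta\ln3+2).
\]
In particular, $\E[T]=O(N^3\log N)$ if $\Delta$ is bounded, or more generally if $\Delta=O(\log N)$.
\end{thm}

We define the Lyapunov function in Section \ref{sub:def}, show that it contracts in Section \ref{sub:drift}, and deduce the theorem in Section \ref{sub:bound}.

\subsection{Definition and Notation}\label{sub:def}
Let $L$ be the weighted Laplacian, $(Lv)_i=\sum_j w_{ij}(v_i-v_j)$. It is symmetric, and its kernel consists of the constant vectors because $\mathcal{G}$ is connected. Let $\Gamma$ be its pseudoinverse, which inverts $L$ on the vectors of sum zero and vanishes on constants. Then $\Gamma$ is symmetric, its columns sum to zero, and $L\Gamma$ is the orthogonal projection onto the vectors of sum zero. That is, for all $i,y\in\mathcal{V}$,
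\begin{equation}\label{eq:green}
\sum_j w_{ij}(\Gamma_{iy}-\Gamma_{jy})=\mathbf{1}\{i=y\}-\frac1N .
\end{equation}

\begin{mydef}[Lyapunov Function]
For an integer $d$, let $f(d)=3^{|d|}$ if $|d|\ge2$, and $f(d)=0$ otherwise. For a vector of values $\mathbf{Q}$ and nodes $x,y$, define the charge and the weight by
\[
F_{xy}=f(Q_x-Q_y),\qquad \phi_{xy}=\frac52-\frac{\Gamma_{xy}}{6N^2},
\]
and set
\[
\Phi(\mathbf{Q})=\sum_{x<y}\phi_{xy}F_{xy}.
\]
\end{mydef}

Both $F$ and $\phi$ are symmetric, and $F_{xx}=0$. For integers $u,v$, the function $f$ satisfies
\begin{equation}\label{eq:f}
f(u)\le\tfrac13 f(v)\quad\text{whenever } |u|<|v|.
\end{equation}
A prime marks a quantity after one update from $\mathbf{Q}$.

\subsection{Contraction of the Lyapunov Function}\label{sub:drift}

\begin{lem}\label{lem:weights}
For all nodes $x,y$, we have $2\le\phi_{xy}\le3$.
\end{lem}
\begin{proof}
Fix $y$ and write $g_x=\Gamma_{xy}$. We must show that $|g_x|\le3N^2$.

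Let $\{i,j\}$ be an edge with $g_i>g_j$, and sum (\ref{eq:green}) over the nodes of $S=\{x:g_x\ge g_i\}$. The edges inside $S$ cancel, which leaves
\[
\sum_{x\in S,\,z\notin S}w_{xz}(g_x-g_z)\le1 .
\]
All terms are nonnegative, and $w_{ij}(g_i-g_j)$ is one of them. So across any edge, $g$ changes by at most $1/w_{ij}$, which is at most $N\min(d_i,d_j)$ by (\ref{eq:w}).

Now join any two nodes by a shortest path. Each node of $\mathcal{G}$ has at most three neighbors on this path, since any two of them are at most two steps apart. The degrees along the path therefore sum to at most $3N$. Hence any two entries of $g$ differ by at most $3N^2$. As the entries sum to zero, $|g_x|\le3N^2$.
\end{proof}

The next lemma compares an update with a swap.

\begin{lem}\label{lem:swap}
If the edge $\{i,j\}$ is activated, then for all $y\notin\{i,j\}$,
\begin{equation}\label{eq:third}
\phi_{iy}F'_{iy}+\phi_{jy}F'_{jy}\le\phi_{jy}F_{iy}+\phi_{iy}F_{jy}.
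\end{equation}
Moreover,
\begin{equation}\label{eq:own}
\phi_{ij}F'_{ij}\le F_{ij}.
\end{equation}
\end{lem}
\begin{proof}
A trivial meeting is a swap with $F_{ij}=F'_{ij}=0$, so both statements hold with equality.

In a non-trivial meeting, $Q'_i$ and $Q'_j$ lie strictly between $Q_i$ and $Q_j$. Each of them is thus strictly closer to $Q_y$ than the farther of $Q_i$ and $Q_j$ is. By (\ref{eq:f}), both $F'_{iy}$ and $F'_{jy}$ are at most $\frac13(F_{iy}+F_{jy})$. Since the weights lie in $[2,3]$, the left side of (\ref{eq:third}) is at most $2(F_{iy}+F_{jy})$, and the right side is at least this much. Finally, (\ref{eq:f}) gives $F'_{ij}\le\frac13F_{ij}$, which proves (\ref{eq:own}).
\end{proof}

\begin{lem}\label{lem:drift}
Let $\lambda=1/(9N^3)$. For every vector of values $\mathbf{Q}$,
\[
\E[\Phi'\mid\mathbf{Q}]\le(1-\lambda)\,\Phi .
\]
\end{lem}
\begin{proof}
We claim that if $\{i,j\}$ is activated, then
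\begin{equation}\label{eq:step}
\Phi'-\Phi\le\sum_{y\in\mathcal{V}}(\phi_{jy}-\phi_{iy})(F_{iy}-F_{jy}).
\end{equation}
Only pairs that contain $i$ or $j$ can change. For $y\notin\{i,j\}$, (\ref{eq:third}) says that the total change from the pairs $\{i,y\}$ and $\{j,y\}$ is at most the term $y$ of (\ref{eq:step}). By (\ref{eq:own}), the change from the pair $\{i,j\}$ is at most
\[
(1-\phi_{ij})F_{ij}\le(\phi_{ii}+\phi_{jj}-2\phi_{ij})F_{ij},
\]
where we used $1+\phi_{ij}\le4\le\phi_{ii}+\phi_{jj}$. The right side is the sum of the terms $y=i$ and $y=j$. This proves (\ref{eq:step}).

Multiply (\ref{eq:step}) by $w_{ij}$, sum over the edges, and collect the coefficient of each $F_{iy}$. This gives
\[
\E[\Phi'\mid\mathbf{Q}]-\Phi\le\sum_{y}\sum_{i\ne y}F_{iy}\sum_j w_{ij}(\phi_{jy}-\phi_{iy}),
\]
where the terms $i=y$ are omitted because $F_{yy}=0$. By (\ref{eq:green}), the innermost sum equals $-1/(6N^3)$. Each unordered pair occurs twice, and the weights are at most $3$, so
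\[
\E[\Phi'\mid\mathbf{Q}]-\Phi\le-\frac1{3N^3}\sum_{x<y}F_{xy}\le-\frac{\Phi}{9N^3}.\qedhere
\]
\end{proof}

\subsection{An Upper Bound on the Convergence Time}\label{sub:bound}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $A=N^2\,3^{\Delta}$. Initially $\Phi\le3\binom N2 3^\Delta\le2A$. If $T>t$, then two values at time $t$ differ by at least $2$, so $\Phi(\mathbf{Q}(t))\ge2$. Markov's inequality and Lemma \ref{lem:drift} give
\[
\Pr(T>t)\le\tfrac12\,\E[\Phi(\mathbf{Q}(t))]\le A(1-\lambda)^t .
\]
The right side is at most $1$ at $t_0=\lceil\lambda^{-1}\ln A\rceil$. Therefore
\begin{align*}
\E[T]=\sum_{t\ge0}\Pr(T>t)&\le t_0+\sum_{s\ge0}(1-\lambda)^s\\
&\le\lambda^{-1}(\ln A+2),
\end{align*}
which is the stated bound.
\end{proof}

The rest of this section is not needed for Theorem \ref{thm:main}. We first show that another choice of weights recovers Corollary 1 of \cite{Shang}, whose bound depends on the graph.

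Place two tokens on distinct nodes $x,y$, and let every activation swap the contents of the two ends of its edge. Let $\mathcal{M}(x,y)$ be the expected number of ticks until an edge with a token at each end is activated. It is finite because $\mathcal{G}$ is connected. The meeting time of $\mathcal{G}$ is $\mathcal{M}=\max_{x\ne y}\mathcal{M}(x,y)$.

\begin{cor}\label{cor:meeting}
Under the assumptions of Theorem \ref{thm:main},
\[
\E[T]\le3\mathcal{M}\,(2\ln N+\Delta\ln3+2).
\]
\end{cor}
\begin{proof}
Define $\Phi$ with the weights $\phi_{xy}=2+\mathcal{M}(x,y)/\mathcal{M}$ for $x\ne y$. These are symmetric and lie in $[2,3]$, which is all that Lemma \ref{lem:swap} requires. Let $\sigma_e$ be the transposition of the ends of the edge $e$. If $e=\{i,j\}$ is activated, that lemma gives
\[
\Phi'\le2F_{ij}+\sum_{x<y,\ \{x,y\}\ne e}\phi_{\sigma_e x,\sigma_e y}\,F_{xy}.
\]
Conditioning on the first tick shows that
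\[
\mathcal{M}(x,y)=1+\sum_{e\ne\{x,y\}}w_e\,\mathcal{M}(\sigma_e x,\sigma_e y).
\]
So when the bound on $\Phi'$ is averaged over $e$, the coefficient of $F_{xy}$ is
\[
2+\frac{\mathcal{M}(x,y)-1}{\mathcal{M}}=\phi_{xy}-\frac1{\mathcal{M}}\le\Big(1-\frac1{3\mathcal{M}}\Big)\phi_{xy}.
\]
The proof of Theorem \ref{thm:main} now applies with $\lambda=1/(3\mathcal{M})$.
\end{proof}

On the complete graph, the tokens meet at each tick with probability $1/\binom N2$. Hence $\mathcal{M}=\binom N2$ and $\E[T]=O(N^2(\Delta+\log N))$, which for bounded $\Delta$ is the estimate given in \cite{Shang}.

Our second example shows that the condition on $\Delta$ in the last sentence of Theorem \ref{thm:main} cannot be dropped. It is a standard bottleneck argument; see \cite{DIV} for a similar one for incremental voting. Let $N$ be even and $\Delta\ge2$. Take two stars of $N/2$ nodes each and join their centers by an edge. By (\ref{eq:w}), this edge is activated with probability $4/N^2$. Start with the value $\Delta$ on the first star and $0$ on the second.

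At time $T$, every value is at most $\lceil\Delta/2\rceil$, so at least $\frac N2\lfloor\Delta/2\rfloor$ units have left the first star. Under rules 1 and 2, each activation of the joining edge carries at most one unit. The mean wait for each activation is $N^2/4$ ticks, so
\[
\E[T]\ge\frac{N^3}{8}\Big\lfloor\frac\Delta2\Big\rfloor .
\]

\section{Conclusions}
\label{sec:concl}
On a static connected graph, the $O(N^3\log N)$ bound of \cite{Shang} for initial values of bounded range follows from a one-step contraction of a weighted sum over pairs of nodes. The same computation gives $O(N^3(\Delta+\log N))$ for any range $\Delta$, and the term $N^3\Delta$ is of the right order in the worst case when one unit is moved at a time. With weights built from meeting times, it gives a bound adapted to the given network.

\end{document}
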